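# THE EXACT QUERY EXPONENT OF SIZE-STRATIFIED ADDITIVE INTERPRETABILITY UNDER SHAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the Shapley coalition distribution, an additive explanation can reach a high coefficient of determination just by counting the features that are present. We ask how faithful one attribution vector can be when coalition size is held fixed, and what it costs to find out. The resulting *stratified additive interpretability* is the square of the best achievable Sensitivity-$n$ score, averaged over Shapley-distributed sizes. Under a kurtosis bound, we determine its query exponent at every fixed accuracy. For $d$ features and error $\epsilon\le 1/(2\pi)$, the necessary and sufficient number of model evaluations is
$$d^{\left(1-\sqrt{\pi\epsilon/2}\right)/3+o(1)}\ \text{ adaptively},\qquad d^{\left(1-\sqrt{\pi\epsilon/2}\right)/2+o(1)}\ \text{ non-adaptively},$$
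and $\Theta(\sqrt d)$ with independently sampled coalitions. Two rounds of queries attain the adaptive exponent. For every fixed $\epsilon<1/2$ the cost is polynomial in $d$, so a dimension-free budget cannot improve on a constant guess in the worst case.

## 1 INTRODUCTION

KernelSHAP (Lundberg & Lee (2017)) explains a prediction by fitting an additive function to the model's outputs on random coalitions of features. Anonymous (2026) calls the best achievable coefficient of determination, $R^2_{\max}$, the *additive interpretability* of the prediction. That work estimates it from $O(\sqrt d\log d)$ independent coalitions when the output has bounded kurtosis.

A large $R^2_{\max}$ leaves a question open: *can an additive explanation tell apart two coalitions of the same size?* Consider a model whose output is the number of features present plus an independent standard normal value for each coalition. Its $R^2_{\max}$ tends to one, although at a typical size no attribution predicts which coalitions score higher. The issue is general. We show that under the same kurtosis assumption, an explanation that gives all features equal attribution comes within $O(1/\sqrt{\log d})$ of $R^2_{\max}$.

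We therefore center and standardize within each coalition size, which gives the **stratified additive interpretability** $R^2_{\mathrm{str}}$. It is large when the model is close to additive at most sizes and the same attribution vector works across those sizes.

Checking the second condition is expensive. The Shapley distribution spreads its mass evenly over the logarithmic scales of coalition size, and coalitions at distant scales are almost uncorrelated however they are chosen. We show that comparing two sizes in ratio $M$ costs about $M^{1/3}$ adaptive or $M^{1/2}$ non-adaptive evaluations. A polynomial budget thus reveals a band around the diagonal of a Gram matrix indexed by scale, while $R^2_{\mathrm{str}}$ is the average of the whole matrix.

Our main result is that the optimal error is exactly half of the uncertainty that this band leaves in the average. We compute that uncertainty in closed form for bands of relative width at least $1/2$. This gives the exponents in the abstract, with matching estimators and lower bounds.

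## 2 Related Work

The question comes from the evaluation of explanations. The answer draws on sublinear estimation and on positive semidefinite completion.

### 2.1 Fidelity at a Fixed Coalition Size

Sensitivity-$n$ (Ancona et al. (2018)) and faithfulness correlation (Bhatt et al. (2020)) score an attribution by correlating its sums with the model's response over random subsets of one size. Both evaluate an attribution that has already been computed. The idea of estimating the best score in advance, under the Shapley distribution, is due to Anonymous (2026). We apply it to these fixed-size scores.

### 2.2 Estimating Fit without Fitting

Kong & Valiant (2018) estimate linearly explained variance from $O(\sqrt d)$ independent samples when the covariance is known. Their pairwise method, which Anonymous (2026) uses, also gives our upper bound for independent coalitions. For unknown covariance they find a complexity of the form $d^{1-\sqrt\epsilon}$, with $\epsilon$ determined up to constant factors. In our problem the covariance is known, the queries are chosen, and the constant in the exponent is exact.

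With chosen queries under a single product distribution, noise stability gives dimension-free estimates of the best linear fit (Matulef et al. (2010); Saunshi et al. (2023)). We use this idea to compare nearby sizes. Our lower bounds show that no method achieves such a guarantee across the scales of the Shapley distribution.

### 2.3 Weak Correlations and Partially Known Kernels

Aaronson & Ambainis (2015) study the detection of correlations of size $N^{-1/2}$ among Gaussian variables. They identify an $N^{1/3}$ barrier and a model problem in which adaptivity attains it. The cube root here has the same origin. Our estimator must realize it for arbitrary functions of coalitions, and our lower bound must allow strong correlations within a scale.

Completion of partially specified positive semidefinite matrices is classical (Grone et al. (1984)). So is describing a minimax error by the largest gap between indistinguishable instances (Donoho & Liu (1991)). Our evaluation of the gap uses a decomposition along a chain of subspaces, in the manner of Arveson (1975).

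## 3 Stratified Additive Interpretability

Fix a model, an input and a masking rule. Let $y(S)$ be the output when the features in $S\subseteq[d]$ are present. The Shapley distribution $p$ draws a size $s\in\{1,\dots,d-1\}$ with probability
$$p_s=\frac{1}{2H_{d-1}}\left(\frac1s+\frac1{d-s}\right),$$
where $H_{d-1}$ is the harmonic number, and then draws a uniform coalition of that size. We write $\mathbb E_s$ for the uniform average at size $s$.

The quantity $R^2_{\max}$ is the largest fraction of $\mathrm{Var}_p[y]$ explained by a function $\theta_0+\sum_{i\in S}\theta_i$. Let $R^2_{\mathrm{eq}}$ be the same maximum subject to $\theta_1=\dots=\theta_d$.

**Proposition 1** (Equal attributions are nearly optimal)**.** *If $y$ has positive variance and kurtosis at most $\kappa$ under $p$, then*
$$0\le R^2_{\max}-R^2_{\mathrm{eq}}=O\big(\sqrt{\kappa/\log d}\big).$$

The proof is in Appendix A. To remove the effect of size, let $\mathrm{Corr}_s(\theta)$ be the correlation between $\sum_{i\in S}\theta_i$ and $y(S)$ at size $s$. We set it to zero if either is constant. This is the Sensitivity-$n$ score with $n=d-s$.

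**Definition 1** (Stratified Additive Interpretability)**.** *The **stratified additive interpretability** of the prediction is*
$$R^2_{\mathrm{str}}=\Big(\max_{\theta\in\mathbb R^d}\sum_{s}p_s\,\mathrm{Corr}_s(\theta)\Big)^2 .$$

It lies in $[0,1]$, and it equals one for every additive model whose coefficients are not all equal.

Let $\sigma_s^2$ be the variance of $y$ at size $s$. For $|S|=s$, put $r(S)=(y(S)-\mathbb E_sy)/\sigma_s$, with $r(S)=0$ if $\sigma_s=0$. We use the stratified form of the kurtosis assumption,
$$\mathcal Y_\kappa=\{y:\ \mathbb E_p[r^4]\le\kappa\}.$$

We consider three designs for a randomized estimator.

- **Adaptive.** Each coalition may depend on earlier answers.
- **Non-adaptive.** All coalitions are drawn in advance, from any joint distribution.
- **Independent.** The sizes are drawn in advance, and given the sizes the coalitions are independent and uniform. This includes i.i.d. Shapley sampling.

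For each design, we seek the smallest budget that achieves error at most $\epsilon$ with probability at least $2/3$ for every $y\in\mathcal Y_\kappa$. We denote these budgets by $N_{\mathrm{ad}}$, $N_{\mathrm{na}}$ and $N_{\mathrm{ind}}$.

## 4 Estimating Stratified Additive Interpretability

We first express $R^2_{\mathrm{str}}$ through inner products between sizes. We then determine which inner products a given budget reveals, and how much the remaining ones can matter. The main theorem combines these steps.

### 4.1 Reduction to Inner Products between Sizes

For $|S|=s$, define
$$q(S)=\frac{\mathbf 1_S-\frac sd\mathbf 1}{\sqrt{\tau_s}},\qquad \tau_s=\frac{s(d-s)}{d(d-1)} .$$
Then $\mathbb E_sq=0$, $\|q\|^2=d-1$ and $\mathbb E_s[qq^\top]=\Pi$, the orthogonal projection onto $\mathbf 1^\perp$. Complementing $S$ changes the sign of $q$.

For a function $f$ on coalitions of size $s$, write $a(f)=\mathbb E_s[fq]$. Cauchy–Schwarz gives $\|a(f)\|\le\|f\|_2$. Put $a_s=\mathbb E_s[rq]$, so that $\|a_s\|\le1$. When $\Pi\theta\ne0$ we have $\mathrm{Corr}_s(\theta)=\langle\Pi\theta,a_s\rangle/\|\Pi\theta\|$. Therefore
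$$R^2_{\mathrm{str}}=\Big\|\sum_sp_sa_s\Big\|^2=\sum_{s,t}p_sp_t\langle a_s,a_t\rangle. \tag{1}$$

Define the *scale* of a size by
$$u(s)=\frac{\log\min(s,d-s)}{\log d}\in[0,1).$$
For a fixed integer $K$, let the bin $I_i$ contain the sizes with $u(s)\in[\frac{i-1}K,\frac iK)$. Harmonic sums give $p(I_i)\to1/K$ as $d\to\infty$.

Let $\mathcal G_K$ be the compact set of positive semidefinite $K\times K$ matrices with diagonal entries at most one. Write $m(G)=K^{-2}\sum_{i,j}G_{ij}$. The Gram matrix $G(y)$ of the $p$-weighted bin averages of $a_s$ lies in $\mathcal G_K$. By (1), uniformly in $y$,
$$R^2_{\mathrm{str}}=m(G(y))+o(1). \tag{2}$$

### 4.2 Comparing Two Sizes

Suppose $s\le t\le d/2$ and $t/s\approx M$. Our adaptive estimator evaluates $n$ small coalitions and preferentially keeps those with high output. It then plants all of them together inside each of $n$ random large coalitions. This shifts the mean standardized output by a quantity of order $(n/\sqrt M)\langle a_s,a_t\rangle$. The shift exceeds the sampling noise $n^{-1/2}$ once $n$ is of order $M^{1/3}$.

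Appendix B bounds the effect of all interactions on this estimator and gives its non-adaptive counterpart.

**Proposition 2** (Cost of comparing sizes)**.** *For every $d\ge2$, $\kappa\ge1$ and $\delta\in(0,1/2)$, each design has a procedure that takes sizes $s,t$ and returns $\widehat\psi(s,t)\in[-1,1]$ such that, for all $y\in\mathcal Y_\kappa$,*
$$\sum_{s,t}p_sp_t\,\mathbb E\big|\widehat\psi(s,t)-\langle a_s,a_t\rangle\big|\le\delta .$$
*Up to a factor $\mathrm{poly}(\kappa/\delta)$, it uses $d^{|u(s)-u(t)|/3}$ adaptive evaluations in two rounds, $d^{|u(s)-u(t)|/2}$ non-adaptive evaluations, or $\sqrt d$ independent evaluations.*

### 4.3 Models That Are Hard to Distinguish

Every $G\in\mathcal G_K$ is approximately realized by a random model. Let $w_1,\dots,w_K$ be centered, jointly Gaussian vectors with $\mathbb E[w_iw_j^\top]=G_{ij}\Pi/(d-1)$. Let the variables $\gamma_S$ be standard normal, independent of each other and of the $w_i$. Set
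$$y_G(S)=\langle w_i,q(S)\rangle+\sqrt{1-G_{ii}}\;\gamma_S\qquad\text{for }|S|\in I_i,$$
and $y_G(\emptyset)=y_G([d])=0$. For $|S|\in I_i$ and $|T|\in I_j$, the covariance is
$$C_G(S,T)=G_{ij}\,c(S,T)+(1-G_{ii})\mathbf 1[S=T],\qquad c(S,T)=\frac{\langle q(S),q(T)\rangle}{d-1}. \tag{3}$$

Suppose $|S|=s\le|T|=t\le d/2$. Then $\big||S\cap T|-st/d\big|\le s(d-t)/d$, which gives $|c(S,T)|\le\sqrt{s/t}$. By complementation, coalitions of any sizes $s,t$ satisfy
$$|c(S,T)|\le d^{-|u(s)-u(t)|/2}. \tag{4}$$

The next two lemmas are proved in Appendix C.

**Lemma 1** (Realization)**.** *Fix $K$, $G\in\mathcal G_K$ and $\kappa>3$. As $d\to\infty$, we have $\Pr[y_G\in\mathcal Y_\kappa]\to1$, and $R^2_{\mathrm{str}}(y_G)\to m(G)$ in probability.*

**Lemma 2** (Indistinguishability)**.** *Consider two centered Gaussian processes on a finite set, with covariances $C,C'\succeq\nu I$ for some $\nu>0$. Suppose $|C-C'|\le\rho$ entrywise.*

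*(a) For any algorithm making $n$ adaptive queries, the two transcripts have total variation distance at most $n^{3/2}\rho/\nu$.*

*(b) For a fixed set of $n$ queries, the distance is at most $\|\Delta\|_F/\nu\le n\rho/\nu$, where $\Delta$ is the restriction of $C'-C$ to that set.*

### 4.4 The Uncertainty Left by a Band

Let $v,v'$ be measurable maps from $[0,1]$ to the unit ball of a real separable Hilbert space. Call them *$b$-matched* if
$$\langle v_x,v_z\rangle=\langle v'_x,v'_z\rangle\qquad\text{whenever }|x-z|\le b .$$
Their *gap* is $\|\int_0^1v\|^2-\|\int_0^1v'\|^2$. Let $W(b)$ be the supremum of the gap over all $b$-matched pairs.

**Lemma 3** (Band gap)**.** *The function $W$ is strictly decreasing on $(0,1]$ and satisfies $1-W(b)=\Theta(b^2)$. Moreover,*
$$W(b)=\frac4\pi(1-b)^2\qquad\text{for }\tfrac12\le b\le1 .$$

When $b\ge1/2$, the unknown inner products fill a triangle and its mirror image. Appendix D solves the resulting extremal problem with explicit optimizers.

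### 4.5 Query Complexity

For $0<\epsilon<1/2$, define
$$b(\epsilon)=\inf\{b\in(0,1]:\ W(b)<2\epsilon\}.$$
Lemma 3 gives $0<b(\epsilon)<1$. It also gives $W(b)>2\epsilon$ for $b<b(\epsilon)$, and $W(b)<2\epsilon$ for $b>b(\epsilon)$.

**Theorem 1** (Exact query exponents)**.** *Fix $\kappa>3$ and $0<\epsilon<1/2$. As $d\to\infty$,*
$$N_{\mathrm{ad}}=d^{\,b(\epsilon)/3+o(1)},\qquad N_{\mathrm{na}}=d^{\,b(\epsilon)/2+o(1)},\qquad N_{\mathrm{ind}}=\Theta(\sqrt d).$$
*The adaptive exponent is attained with two rounds.*

*Proof. Upper bounds.* Fix $b\in(b(\epsilon),1]$ and $K$. Call an entry $(i,j)$ *observed* if $|i-j|\le bK+1$. If $G,G'\in\mathcal G_K$ agree on the observed entries, their Gram vectors define $b$-matched step functions. Hence $|m(G)-m(G')|\le W(b)<2\epsilon$. By compactness, there are $\eta>0$ and $\epsilon'<\epsilon$ such that agreement within $2\eta$ on the observed entries implies $|m(G)-m(G')|\le2\epsilon'$.

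For each observed entry, draw $J$ independent pairs $(s,t)$ from $p\times p$ conditioned on $I_i\times I_j$, and average the values $\widehat\psi(s,t)$. For large $d$, every bin has mass at least $1/(2K)$. The average then estimates $G(y)_{ij}$ with mean absolute error at most $4K^2\delta+J^{-1/2}$. By Markov's inequality and a union bound, we can choose $\delta$ and $J$ independently of $d$ so that all estimates are within $\eta$ with probability at least $2/3$.

Consider the matrices in $\mathcal G_K$ whose observed entries are within $\eta$ of the estimates. Return the midpoint of the range of $m$ over this set, or zero if the set is empty. On the event above, the set contains $G(y)$. By (2), the error is at most $\epsilon'+o(1)$.

Every pair used has $|u(s)-u(t)|\le b+2/K$, and all runs can be made in parallel. The cost is $O(d^{(b+2/K)/3})$ in two rounds, or $O(d^{(b+2/K)/2})$ non-adaptively. Since $b>b(\epsilon)$ and $K$ were arbitrary, the upper bounds follow.

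*Lower bounds.* Fix $0<b<b(\epsilon)$ and a $b$-matched pair with gap greater than $2\epsilon$. Multiply both maps by $\sqrt{1-\nu}$, with $\nu>0$ small enough that the gap still exceeds $2\epsilon$. For $K>2/b$, let $G,G'$ be the Gram matrices of their averages over $K$ equal intervals. Then:

- $m(G)-m(G')>2\epsilon$;
- both diagonals are at most $1-\nu$;
- $G_{ij}=G'_{ij}$ whenever $|i-j|+1\le bK$.

Thus entries differ only between bins whose scales are at least $b-2/K$ apart. By (3) and (4), Lemma 2 applies to $y_G$ and $y_{G'}$ on the nontrivial coalitions, with
$$\rho=2d^{-(b-2/K)/2}.$$
By Lemma 1, thresholding a valid estimator at $(m(G)+m(G'))/2$ identifies either model with probability at least $2/3-o(1)$. The transcripts must therefore have total variation distance at least $1/3-o(1)$. This forces $n=\Omega(\rho^{-2/3})$ adaptively and $n=\Omega(\rho^{-1})$ non-adaptively. Since $b<b(\epsilon)$ and $K>2/b$ were arbitrary, the lower bounds follow.

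*Independent coalitions.* For the upper bound, take $\delta=\epsilon/6$ and average $\widehat\psi(s,t)$ over $\lceil36/\epsilon^2\rceil$ pairs drawn from $p\times p$. By (1), the mean absolute error is at most $\epsilon/3$, and Markov's inequality applies.

For the lower bound, take $K=1$, $G'=0$ and $G=1-\nu\in(2\epsilon,1)$. Both covariances have unit diagonal. Independent uniform coalitions of any two sizes satisfy
$$\mathbb E[c(S,T)^2]=\frac{\operatorname{tr}\Pi}{(d-1)^2}=\frac1{d-1}. \tag{5}$$
Hence $\mathbb E\|\Delta\|_F\le n/\sqrt{d-1}$, and Lemmas 1 and 2(b) give $n=\Omega(\sqrt d)$. □

Solving $W(b)=2\epsilon$ with Lemma 3 makes the exponents explicit.

**Corollary 1** (Closed form)**.** *For fixed $\kappa>3$ and $0<\epsilon\le1/(2\pi)$,*
$$N_{\mathrm{ad}}=d^{\left(1-\sqrt{\pi\epsilon/2}\right)/3+o(1)},\qquad N_{\mathrm{na}}=d^{\left(1-\sqrt{\pi\epsilon/2}\right)/2+o(1)} .$$
*As $\epsilon\uparrow1/2$, we have $b(\epsilon)=\Theta(\sqrt{1-2\epsilon})$.*

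The averaging argument in the last part of the proof also works with the adaptive procedure. Thus $\mathrm{poly}(\kappa/\epsilon)\,d^{1/3}$ evaluations in two rounds suffice for every $d$ and $\epsilon$, with no asymptotic qualification.

## 5 Comparison among the Designs

Table 1 evaluates the exponents at the three tolerances used in the experiments of Anonymous (2026). Relaxing the tolerance lowers the exponent when coalitions are chosen jointly. With independent coalitions, it changes only the constant factor.

Table 1: Optimal exponent $e$ in the budget $d^{e+o(1)}$ for estimating $R^2_{\mathrm{str}}$, computed from Theorem 1.

| Error $\epsilon$ | Adaptive | Non-adaptive | Independent |
|---|---|---|---|
| 0.1 | 0.201 | 0.302 | 1/2 |
| 0.05 | 0.240 | 0.360 | 1/2 |
| 0.025 | 0.267 | 0.401 | 1/2 |
| $\epsilon\to0$ | 1/3 | 1/2 | 1/2 |

## 6 Discussion

The two measures answer different questions. $R^2_{\max}$ rewards prediction of the overall trend from the empty coalition to the full one. $R^2_{\mathrm{str}}$ ignores that trend and counts a size even when the output varies little there, so it is best reported together with the variances $\sigma_s^2$. Our lower bounds concern $R^2_{\mathrm{str}}$ only.

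The results are worst-case, and the exponents are asymptotic. Scales are logarithmic in $d$, and we have not optimized the polynomial factors in Proposition 2. Table 1 therefore does not predict savings at any particular dimension, and we report no experiments.

For $1/(2\pi)<\epsilon<1/2$, Theorem 1 identifies the exponent through $W$, but we have no closed form. The lower bounds use Gaussian outputs and do not cover $\kappa\le3$.

## 7 Conclusion

Holding coalition size fixed turns the estimation of additive interpretability into a comparison across scales. The budget determines how far apart the compared scales can be, and positive semidefiniteness determines what can be inferred about the rest. Together these give the exact query exponent at every fixed accuracy.

## A EQUAL ATTRIBUTIONS

We prove Proposition 1. Write $H=H_{d-1}$, and let $\tilde y$ be $y$ standardized under $p$. The functions $\ell(S)=\sum_{i\in S}\theta_i$ with $\theta\perp\mathbf 1$ have mean zero at every size. Within the additive class, they therefore form the orthogonal complement of the equal-attribution functions. By Hölder's inequality,
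$$R^2_{\max}-R^2_{\mathrm{eq}}=\max_{\mathbb E_p\ell^2=1}\big(\mathbb E_p[\tilde y\ell]\big)^2\le\sqrt\kappa\max_{\mathbb E_p\ell^2=1}\big(\mathbb E_p|\ell|^{4/3}\big)^{3/2}.$$
We have $\mathbb E_s\ell^2=\tau_s\|\theta\|^2$ and $p_s\tau_s=1/(2H(d-1))$. The normalization thus means $\|\theta\|^2=2H$. Jensen's inequality and $\tau_s\ge\min(s,d-s)/(2d)$ give
$$\mathbb E_p|\ell|^{4/3}\le\sum_sp_s(2H\tau_s)^{2/3}=\frac{(2H)^{-1/3}}{d-1}\sum_s\tau_s^{-1/3}=O(H^{-1/3}).\qquad\square$$

## B ESTIMATING INNER PRODUCTS BETWEEN SIZES

We prove Proposition 2. We first describe the effect of planting small coalitions in a large one. We then estimate $\psi=\langle a(f),a(g)\rangle$ for functions with $|f|,|g|\le1$ on sizes $s$ and $t$. Finally, we pass from bounded functions to the standardized output.

Replacing $f(S)$ by $-f([d]\setminus S)$ preserves $a(f)$, so we may assume $s\le t\le d/2$. Put
$$M=\lfloor t/s\rfloor,\qquad\lambda=\lambda_{s,t}=\sqrt{\frac{s(d-t)}{t(d-s)}},\qquad\mu_{s,t}=\sqrt{\frac{s-1}{t-1}},$$
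with $\mu_{1,t}=0$. Then $\lambda^2\ge s/(2t)\ge1/(4M)$ and $\mu_{s,t}\le M^{-1/2}$. In B.2–B.4, "error" means root mean squared error, and all implied constants are absolute.

### B.1 Planting Coalitions

For $|S|=s$, let $Dg(S)=D_{s,t}g(S)$ be the average of $g$ over the size-$t$ supersets of $S$.

**Lemma 4.** *We have $Dg=\mathbb E_tg+\lambda\langle a(g),q\rangle+h$, where $h$ is orthogonal to the additive functions at size $s$ and $\|h\|_2\le\lambda\mu_{s,t}\|g\|_2$.*

*Proof.* Let $Z$ be the inclusion matrix of $s$-sets in $t$-sets. The eigenvalues of $ZZ^\top$ are $\binom{t-k}{s-k}\binom{d-s-k}{t-s}$, with multiplicities $\binom dk-\binom d{k-1}$, for $0\le k\le s$ (Wilson (1982); see Godsil & Meagher (2016), Chapter 6). After normalization, the eigenvalues of $DD^*$ are
$$\prod_{i=0}^{k-1}\frac{(s-i)(d-t-i)}{(t-i)(d-s-i)} .$$
They equal $1$ for $k=0$, equal $\lambda^2$ for $k=1$, and are at most $\lambda^2\mu_{s,t}^2$ for $k\ge2$.

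For a uniform nested pair $S\subseteq T$, inclusion probabilities give $\mathbb E[q(T)\mid S]=\lambda q(S)$ and $\mathbb E[q(S)\mid T]=\lambda q(T)$. So $D$ and $D^*$ preserve additive functions, and these account for the eigenvalues with $k\le1$. Hence $D$ maps the orthogonal complement at size $t$ into that at size $s$, with norm at most $\lambda\mu_{s,t}$. The additive part of $g$ is $\mathbb E_tg+\langle a(g),q\rangle$, and the claim follows. □

Next, let $B_1,\dots,B_M$ be independent uniform $s$-sets, and let $T$ be a uniform size-$t$ superset of their union. Given any subfamily of the $B_i$, the set $T$ is a uniform superset of that subfamily's union. This holds because its conditional law is invariant under permutations that fix the union pointwise.

The function $\mathbb E[g(T)\mid B_1,\dots,B_M]$ is symmetric and bounded by one. Its Hoeffding decomposition (Hoeffding (1948)) has the form $\mathbb E_tg+\sum_{J\ne\emptyset}g_{|J|}(B_J)$. The terms are orthogonal, and each has mean zero in each argument. Consequently,
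$$\|g_k\|_2^2\le\binom Mk^{-1}. \tag{6}$$
Averaging out the blocks outside a set $A\subseteq[M]$ gives
$$\mathbb E_t\Big[g(T)\ \Big|\ T\supseteq\bigcup_{i\in A}B_i\Big]=\mathbb E_tg+\sum_{\emptyset\ne J\subseteq A}g_{|J|}(B_J). \tag{7}$$
This identity holds for every fixed choice of blocks. Since $g_1=Dg-\mathbb E_tg$, Lemma 4 also gives
$$\big|\lambda^{-1}\mathbb E_s[fg_1]-\psi\big|\le M^{-1/2}. \tag{8}$$

### B.2 The Two-Round Estimator

Let $1\le n\le\sqrt M$.

1. Evaluate $f$ on independent uniform $s$-sets $S_1,\dots,S_n$. With probability $(1+f(S_i))/2$, set $B_i=S_i$. Otherwise let $B_i$ be a fresh uniform $s$-set.
2. Evaluate $g$ on $n$ independent uniform size-$t$ supersets $T_j$ of $\bigcup_iB_i$, and on $n$ independent uniform $t$-sets $T'_j$.

Return
$$\widehat\psi=\frac{2}{\lambda n^2}\sum_{j=1}^n\big(g(T_j)-g(T'_j)\big).$$

The $B_i$ are independent, with density $1+(f-\mathbb E_sf)/2\le2$ relative to the uniform distribution. Put $\eta=n/\sqrt M\le1$, so that $2/(\lambda n)\le4/\eta$. By (7),
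$$\mathbb E[\widehat\psi\mid B]=\frac2{\lambda n}\sum_{\emptyset\ne J\subseteq[n]}g_{|J|}(B_J).$$

The terms with $|J|=1$ together have mean $\lambda^{-1}\mathbb E_s[fg_1]$. By (6), their total variance is at most $8/(\lambda^2nM)\le32/n$.

For $|J|=k\ge2$, the joint density of $B_J$ is at most $2^k$. By (6) and the triangle inequality, these terms together have $L^2$ norm at most
$$\frac4\eta\sum_{k=2}^n2^{k/2}\binom nk\binom Mk^{-1/2}\le\frac4\eta\sum_{k\ge2}\frac{(\sqrt2\,\eta)^k}{\sqrt{k!}}=O(\eta).$$
Here we used $\binom nk/\binom Mk\le(n/M)^k$ and $\binom nk\le n^k/k!$.

Finally, $\mathrm{Var}(\widehat\psi\mid B)\le8/(\lambda^2n^3)\le32M/n^3$. Combining these bounds with (8) and $1/n\le M/n^3$, the error is
$$O\Big(n/\sqrt M+\sqrt{M/n^3}\Big). \tag{9}$$

### B.3 The Non-Adaptive Estimator

Let $1\le n\le M$. Draw independent uniform $s$-sets $B_1,\dots,B_n$ and independent uniform signs $e_{ij}$ for $i,j\in[n]$. Independently for each $j$, let $T_j$ be a uniform size-$t$ superset of $\bigcup_{i:e_{ij}=1}B_i$. Return
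$$\widehat\psi=\frac2{\lambda n^2}\sum_{j=1}^ng(T_j)\sum_{i=1}^ne_{ij}f(B_i).$$

Given $B$, the summands indexed by $j$ are independent and have second moment at most $n$. Thus $\mathrm{Var}(\widehat\psi\mid B)\le16M/n^2$. Averaging (7) over the signs gives
$$\mathbb E[e_{ij}g(T_j)\mid B]=\sum_{i\in J\subseteq[n]}2^{-|J|}g_{|J|}(B_J)=\tfrac12g_1(B_i)+R_i .$$
By orthogonality and (6),
$$\|R_i\|_2^2\le\sum_{k=2}^n4^{-k}\binom{n-1}{k-1}\binom Mk^{-1}\le\sum_{k\ge2}4^{-k}\frac kn\Big(\frac nM\Big)^k\le\frac n{M^2}.$$
The $R_i$ therefore contribute at most $4\sqrt{n/M}$ to the error.

The remaining term is $(\lambda n)^{-1}\sum_if(B_i)g_1(B_i)$. It has mean $\lambda^{-1}\mathbb E_s[fg_1]$ and variance at most $4/n\le4M/n^2$. With (8), the error is
$$O\Big(\sqrt{n/M}+\sqrt M/n\Big). \tag{10}$$

### B.4 Nearby Sizes and Independent Coalitions

For nearby sizes, fix $\delta\le1/2$ and draw a uniform set of size $s_0=\lceil\delta s\rceil$. Extend it independently to uniform supersets $S$ and $T$ of sizes $s$ and $t$. Put $\Lambda=\lambda_{s_0,s}\lambda_{s_0,t}\ge\frac\delta2\sqrt{s/t}$. Lemma 4, applied to both functions, gives
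$$\big|\Lambda^{-1}\mathrm{Cov}(f(S),g(T))-\psi\big|\le\mu_{s_0,s}\,\mu_{s_0,t}\le2\delta .$$
For the last inequality, the product vanishes if $s_0=1$ and is otherwise at most $(s_0-1)/(s-1)$. Let $T'$ be an independent uniform $t$-set. Averaging $\lceil M\delta^{-4}\rceil$ independent copies of $\Lambda^{-1}f(S)(g(T)-g(T'))$ gives error $O(\delta)$. This procedure is non-adaptive.

In the independent design, estimate $a(f)$ and $a(g)$ by separate empirical means of $n$ samples. Each has covariance at most $I/n$. Their inner product is unbiased for $\psi$ and has variance at most $2/n+d/n^2$. Thus $n=O(\sqrt d/\delta^2)$ gives error $O(\delta)$.

### B.5 Combining the Estimators

If $M<\delta^{-10}$, use the nearby-size estimator, which costs $\mathrm{poly}(1/\delta)$. Otherwise use (9) with $n=\lceil(M/\delta^2)^{1/3}\rceil$, or (10) with $n=\lceil\sqrt M/\delta\rceil$. These choices satisfy the restrictions on $n$ and give error $O(\delta)$. Since $M\le d^{|u(s)-u(t)|}$, this proves the stated costs for bounded functions.

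Now let $y\in\mathcal Y_\kappa$, assume $\delta\le1/4$, and put $L=\kappa/\delta$. Sizes with $\mathbb E_sr^4>L$ have total probability at most $\delta$. At size $s$, use $\lceil L/\delta^3\rceil$ fresh uniform evaluations to compute an empirical mean $\widehat m$ and standard deviation $\widehat\sigma$. Let $f$ be $(y-\widehat m)/\widehat\sigma$ clipped to $[-U,U]$, where $U=\sqrt L/\delta$. Set $f=0$ if $\widehat\sigma=0$. Construct $g$ at size $t$ in the same way.

If $\sigma_s=0$, then $f=r=0$. Suppose instead that $\sigma_s>0$ and $\mathbb E_sr^4\le L$. By Chebyshev's inequality, with probability at least $1-2\delta$ the first two empirical moments of $r$ are within $\delta$ of $0$ and $1$. On that event, $(y-\widehat m)/\widehat\sigma$ is within $O(\delta)$ of $r$ in $L^2$. Clipping is 1-Lipschitz and moves $r$ by at most $\sqrt L/U=\delta$ in $L^2$. Hence $\|a(f)-a_s\|=O(\delta)$.

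Apply the bounded-function procedure to $f/U$ and $g/U$ with accuracy $\delta/U^2$. Multiply the result by $U^2$ and clip it to $[-1,1]$. The exceptional events have probability $O(\delta)$ and cause error at most two. The mean absolute error, averaged over $s$ and $t$, is therefore $O(\delta)$.

The evaluations used for standardization belong to the first round. In the non-adaptive and independent designs they affect only post-processing. Rescaling $\delta$ proves Proposition 2. □

## C THE GAUSSIAN MODELS

### C.1 Proof of Lemma 1

On nontrivial coalitions, each $y_G(S)$ is standard normal. For jointly standard normal $X,X'$ with correlation $\varrho$, the Hermite expansion gives $|\mathrm{Cov}(X^k,X'^k)|\le|\varrho|\,\mathrm{Var}(X^k)$. Two independent uniform coalitions of size $s$ coincide with probability at most $1/d$. Thus (3) and (5) imply
$$\mathrm{Var}\big(\mathbb E_s[y_G^k]\big)=O(d^{-1/2})\qquad(1\le k\le4),$$
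uniformly in $s$.

Gaussian hypercontractivity states that $\|P\|_8\le7^{k/2}\|P\|_2$ for a polynomial $P$ of degree at most $k$ in Gaussian variables (Janson (1997), Chapter 5). By Markov's inequality, each of these moments is within $d^{-1/16}$ of its expectation, except with probability $O(d^{-3/2})$. Take a union bound over $s$ and $k$. With probability tending to one, $\sigma_s=1+o(1)$ and $\mathbb E_sr^4=3+o(1)$ uniformly in $s$. This proves the first claim.

For $s\in I_i$,
$$\sigma_sa_s=\mathbb E_s[y_Gq]=w_i+\sqrt{1-G_{ii}}\;\mathbb E_s[\gamma_Sq(S)] .$$
The last vector has expected squared norm at most $(d-1)/\binom ds$. This is at most $2/d$ for $2\le s\le d-2$. It is at most one for the two remaining sizes, whose total probability tends to zero. Also, $\|\sigma_sa_s-a_s\|\le|\sigma_s-1|$. Hence
$$\Big\|\sum_sp_sa_s-\sum_ip(I_i)w_i\Big\|\to0\quad\text{in probability}.$$
By the law of large numbers, $\langle w_i,w_j\rangle\to G_{ij}$ in probability. Equation (1) gives the second claim. □

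### C.2 Proof of Lemma 2

Condition on the algorithm's randomness, and assume without loss of generality that it makes exactly $n$ distinct queries. Consider the processes with covariance $C_\alpha=(1-\alpha)C+\alpha C'$, for $\alpha\in[0,1]$.

An answer vector $Y\in\mathbb R^n$ determines the sequence of queries. Let $\Sigma$ and $\Delta$ be the restrictions of $C_\alpha$ and $C'-C$ to that sequence. The density $\varphi_\alpha(Y)$ of the answers is the product of their successive conditional densities. It therefore equals the $N(0,\Sigma)$ density evaluated at $Y$.

Let $\Sigma=LL^\top$ be the Cholesky factorization, and put $\xi=L^{-1}Y$ and $A=L^{-1}\Delta L^{-\top}$. The $\xi_k$ are the standardized innovations, so they are independent standard normals under $\varphi_\alpha$. Differentiating at fixed $Y$ gives
$$\partial_\alpha\log\varphi_\alpha=\tfrac12\big(\xi^\top A\xi-\operatorname{tr}A\big)=\sum_{k=1}^n\Big[\tfrac12A_{kk}(\xi_k^2-1)+\xi_k\sum_{j<k}A_{kj}\xi_j\Big].$$
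The leading $k\times k$ block of $A$ depends only on the first $k$ queries, and hence only on the first $k-1$ answers. The summands are therefore martingale differences, and
$$\mathcal I_\alpha:=\mathbb E\big(\partial_\alpha\log\varphi_\alpha\big)^2=\mathbb E\sum_k\Big[\tfrac12A_{kk}^2+\Big(\sum_{j<k}A_{kj}\xi_j\Big)^2\Big].$$

For every $Y$ we have $\|A\|_F\le\|\Delta\|_F/\nu\le n\rho/\nu$. Cauchy–Schwarz gives
$$\mathcal I_\alpha\le\tfrac12(n\rho/\nu)^2\big(1+\mathbb E\|\xi\|^2\big)\le n^3\rho^2/\nu^2 .$$
For fixed queries, $A$ is deterministic and $\mathcal I_\alpha=\frac12\|A\|_F^2$. In both cases, the total variation distance is at most
$$\tfrac12\int_0^1\!\!\int|\partial_\alpha\varphi_\alpha|\,dY\,d\alpha\le\tfrac12\int_0^1\sqrt{\mathcal I_\alpha}\,d\alpha .\qquad\square$$

## D COMPUTING THE BAND GAP

We first solve an extremal problem on a triangle and deduce the closed form in Lemma 3. We then prove strict monotonicity and treat narrow bands. Throughout, $\bar v=\int_0^1v_x\,dx$.

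### D.1 A Sharp Inequality on the Triangle

**Lemma 5.** *Let $\xi,\zeta$ be measurable maps from $[0,1]$ to the unit ball of a real separable Hilbert space, with $\langle\xi_x,\zeta_z\rangle=0$ whenever $z\le x$. Then $\langle\bar\xi,\bar\zeta\rangle\le1/\pi$, and equality is attained.*

*Proof.* Fix $K$ and put $\omega=\frac{\pi}{2(1+1/K)}$. For $1\le j\le K$, let $P_j$ project onto the closed span of $\{\zeta_z:z\le j/K\}$. Set $P_0=0$ and $Q_j=P_j-P_{j-1}$. The $Q_j$ are mutually orthogonal projections, and
$$\langle\bar\xi,\bar\zeta\rangle=\sum_j\langle Q_j\bar\xi,Q_j\bar\zeta\rangle .$$
We have $Q_j\xi_x=0$ for $x\ge j/K$, and $Q_j\zeta_z=0$ for $z<(j-1)/K$. Apply weighted Cauchy–Schwarz on $[0,j/K]$ and on $[(j-1)/K,1]$, integrating $\sec^2$ and $\csc^2$ respectively:
$$\|Q_j\bar\xi\|^2\le\frac{\tan(\omega j/K)}{\omega}\int_0^1\cos^2(\omega x)\,\|Q_j\xi_x\|^2\,dx,$$
$$\|Q_j\bar\zeta\|^2\le\frac{\cot(\omega j/K)}{\omega}\int_0^1\sin^2\!\big(\omega(z+\tfrac1K)\big)\,\|Q_j\zeta_z\|^2\,dz .$$
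The tangent and cotangent cancel in the product. Cauchy–Schwarz over $j$ then gives
$$\langle\bar\xi,\bar\zeta\rangle\le\frac1\omega\Big(\int_0^1\cos^2(\omega x)\,dx\Big)^{1/2}\Big(\int_0^1\sin^2\!\big(\omega(z+\tfrac1K)\big)dz\Big)^{1/2}.$$
The right side tends to $1/\pi$ as $K\to\infty$.

For equality, work in $L^2[0,1]$. Write $\mathsf c(t)=\cos(\pi t/2)$ and $\mathsf s(t)=\sin(\pi t/2)$, and define
$$\xi_x(t)=\mathbf 1[t>x]\,\frac{\sqrt{2\pi\,\mathsf c(t)^3\mathsf s(t)}}{\mathsf c(x)^2},\qquad\zeta_z(t)=\mathbf 1[t<z]\,\frac{\sqrt{2\pi\,\mathsf s(t)^3\mathsf c(t)}}{\mathsf s(z)^2},$$
with $\xi_1=\zeta_0=0$. All the other vectors have norm one, because $(\mathsf c^4)'=-2\pi\mathsf c^3\mathsf s$ and $(\mathsf s^4)'=2\pi\mathsf s^3\mathsf c$. The supports are disjoint when $z\le x$. Since $\int_0^t\mathsf c^{-2}=\frac2\pi\tan\frac{\pi t}2$ and $\int_t^1\mathsf s^{-2}=\frac2\pi\cot\frac{\pi t}2$,
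$$\langle\bar\xi,\bar\zeta\rangle=\frac4{\pi^2}\int_0^12\pi\,\mathsf s(t)^2\mathsf c(t)^2\,dt=\frac1\pi .\qquad\square$$

### D.2 The Closed Form

Clearly $W(1)=0$. Let $1/2\le b<1$ and $\ell=1-b$. Given a $b$-matched pair, define in the direct sum of the two spaces
$$\xi_x=\tfrac1{\sqrt2}\big(v_{\ell x},\,v'_{\ell x}\big),\qquad\zeta_z=\tfrac1{\sqrt2}\big(v_{b+\ell z},\,-v'_{b+\ell z}\big).$$
Then $2\langle\xi_x,\zeta_z\rangle$ is the difference of the two Gram kernels at $(\ell x,\,b+\ell z)$. It vanishes for $z\le x$, because then $0\le b+\ell z-\ell x\le b$. The kernels agree outside $[0,\ell]\times[b,1]$ and its mirror image. By Lemma 5, the gap is
$$4\ell^2\langle\bar\xi,\bar\zeta\rangle\le4\ell^2/\pi .$$

Conversely, take the optimizers from Lemma 5. Set $v_{\ell x}=v'_{\ell x}=\xi_x$ and $v_{b+\ell z}=-v'_{b+\ell z}=\zeta_z$. Let both maps vanish on $(\ell,b)$. This pair is $b$-matched and has gap $4\ell^2/\pi$.

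### D.3 Strict Monotonicity

By definition, $W$ is nonincreasing. By D.2, it is positive on $(0,1)$. Suppose that $W(b)=W(b')$ for some $b<b'$, and fix $K\ge2/b'$.

Take $b'$-matched pairs whose gaps tend to $W(b')$. For each pair, form the difference of the Gram matrices of the averages over $K$ equal intervals. A subsequence of these differences converges to a matrix $E$, with $E_{ij}=0$ for $|i-j|\le1$. The form $Q(w)=w^\top Ew$ satisfies $Q(\mathbf 1/K)=W(b')$.

Let $w$ be a probability vector with every $w_i\ge b/(b'K)$. Consider the increasing piecewise linear map that sends consecutive intervals of lengths $w_i$ onto the $K$ equal intervals. It is $(b'/b)$-Lipschitz, so composing our pairs with it produces $b$-matched pairs. Their gaps tend to $Q(w)$. Hence $Q(w)\le W(b)=Q(\mathbf 1/K)$.

Thus $\mathbf 1/K$ is a local maximum of $Q$ on the hyperplane $\sum_iw_i=1$. The derivative along the hyperplane vanishes there, and $Q\le0$ on $\mathbf 1^\perp$. The zero set of a semidefinite form is a subspace. Here it contains the differences of consecutive coordinate vectors, which span $\mathbf 1^\perp$. So $Q$ is constant on the hyperplane. Evaluating it at the first coordinate vector gives $W(b)=E_{11}=0$, a contradiction.

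### D.4 Narrow Bands

For the upper bound, let $K=\lceil2/b\rceil$. Let $v_i,v'_i$ be the averages of a $b$-matched pair over $K$ equal intervals. Put $V=\frac1K\sum_i\|v_i-\bar v\|^2$, and define $V'\le1$ in the same way.

The two sequences have the same norms and the same distances between neighbors. In particular, the gap equals $V'-V$. The nonzero eigenvalues of the path Laplacian lie in $[4\sin^2\frac\pi{2K},\,4]$, so
$$4\sin^2\!\Big(\frac\pi{2K}\Big)V'\le\frac1K\sum_{i<K}\|v'_{i+1}-v'_i\|^2=\frac1K\sum_{i<K}\|v_{i+1}-v_i\|^2\le4V .$$
Therefore $W(b)\le\cos^2\frac\pi{2K}\le1-b^2/9$.

For the lower bound, fix a smooth even function $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. Let
$$h(x)=\chi(x/b)\,(1-\cos2\pi x).$$
The function $x\mapsto h(bx)$ is supported in $[-2,2]$, and both it and its second derivative are $O(b^2)$. Its Fourier transform therefore has $L^1$ norm $O(b^2)$. This norm is invariant under dilation, so the same bound holds for $h$.

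Split the Fourier transform of $h$ into its positive and negative parts. This gives $h=h_+-h_-$, with $h_\pm$ real, continuous and positive definite. Since $h(0)=0$, we have $h_+(0)=h_-(0)=:\eta=O(b^2)$. The positive semidefinite kernels
$$\frac{1+h_-(x-z)}{1+\eta}\qquad\text{and}\qquad\frac{\cos2\pi(x-z)+h_+(x-z)}{1+\eta}$$
have unit diagonal and agree for $|x-z|\le b$. They are thus the Gram kernels of a $b$-matched pair. The first has integral at least $1/(1+\eta)$ over $[0,1]^2$, and the second has integral at most $\eta/(1+\eta)$. Hence
$$W(b)\ge\frac{1-\eta}{1+\eta}=1-O(b^2).$$
This completes the proof of Lemma 3. □
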